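# A Sharp Sample Threshold for Percentile Criterion Optimization in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The *percentile criterion* asks for the policy with the largest return that can be guaranteed with high posterior probability. It is NP-hard in general, so existing algorithms optimize a robust surrogate and lose order $N^{-1/2}$, where $N$ is the number of observations per state-action pair. We show that the criterion itself becomes tractable once $N$ exceeds the number of states $S$, up to logarithms and a polynomial in a regularity parameter. For Normal–Dirichlet posteriors, including posteriors with tied transitions, it then has a unique local maximum. After clearly suboptimal actions are removed, it is strongly concave in the occupancy measure. This gives a fully polynomial randomized approximation scheme and an ambiguity set with zero loss. With known rewards, the same algorithm attains an error below any fixed power of $1/N$. The threshold is sharp in $S$: when $N=\Theta(S^\beta)$ with $0<\beta<1$, error $N^{-1-c}$ is NP-hard for every $c>0$.

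## 1 Introduction

Offline reinforcement learning computes a policy from a fixed batch of transitions. In high-stakes applications, the policy should come with a lower bound on its return that holds with high confidence. The percentile criterion [2] asks for both at once. It maximizes the $\delta$-quantile of the return under a posterior over models.

The criterion is non-convex, and it is NP-hard for general posteriors [2]. It is therefore usually replaced by a robust MDP over Bayesian credible regions [1, 16]. Lobo, Cousins, Zick and Petrik [11] showed that these regions are too large and proposed a Value-at-Risk (VaR) Bellman operator in their place. They bound its asymptotic loss by a quantity of order $\sqrt{\log(S/\delta)/N}$. They also ask which ambiguity sets are optimal, and they identify non-convexity as the obstacle to handling correlated uncertainty.

**Our Contributions.** We answer two questions. *(a) Can the percentile criterion itself be optimized efficiently under standard conjugate posteriors? (b) How much data does this take?*

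The nonlinear part of the return has second derivatives of order $1/N$. Risk aversion contributes curvature of order $1/\sqrt{NS}$, which dominates when $N\gg S$. We turn this comparison into a concavity theorem and a polynomial-time algorithm (Section 3), and we prove a matching hardness result (Section 4). For a fixed regularity parameter (Definition 2.1), the results are as follows.

| Observations per pair | Error attainable in polynomial time |
|---|---|
| $N=\Theta(S^\beta)$, $0<\beta<1$ | The nominal policy attains $\tilde O(1/N)$. Attaining $N^{-1-c}$ is NP-hard. |
| $N=\Theta(S^\beta)$, $\beta>1$ | Every inverse polynomial error is attainable. |

Risk aversion is essential here: maximizing the posterior *mean* return stays NP-hard above the threshold. Finally, concavity yields a non-rectangular ambiguity set whose robust value equals the optimal percentile (Section 5).

### 1.1 Related Work

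The closest work is by Delage and Mannor [2]. With Gaussian rewards and *known* transitions, they reduce the criterion to a second-order cone program. That program is the comparison model in our proof. With Dirichlet transitions, they optimize a non-convex second-order approximation of the mean return, building on the bias expansion of [13]. Later work tightens rectangular ambiguity sets [1, 11, 16] or studies nested risk measures [18]. Conic methods also exist for Bayesian offline bandits [15], and policy gradient methods exist for non-rectangular robust MDPs [10]. We know of no earlier polynomial-time method that reaches arbitrary accuracy for the percentile criterion with uncertain transitions.

Gupta [6] relates optimal ambiguity sets to convexity of VaR. Chance constraints can become convex as the confidence level increases [8], whereas our convexity comes from the amount of data. For domain-randomized linear-quadratic control, policy gradient converges globally when the models are sufficiently similar [3]. Section 4 shows that similarity alone is not enough in tabular MDPs. The hardness results in [2, 17] use finitely supported distributions over models, whereas ours uses independent Beta posteriors.

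We borrow the VaR derivative formulas of [5], Gaussian interpolation with Stein kernels [14], the Frank–Wolfe method over occupancy measures [7, 9], and the triangle gadget of [4].

## 2 Preliminaries

We consider an MDP with $S$ states, $A$ actions, initial distribution $p_0>0$, discount factor $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. We write $i=(s,a)$ for a state-action pair. A policy maps each state to a distribution over actions. A tilde marks a quantity that is random under the posterior. A bar refers to the *nominal* MDP, whose rewards and transitions are the posterior means. The standard normal density and distribution function are $\phi$ and $\Phi$.

**Posterior.** The pairs are partitioned into groups. Group $g$ has a finite set of outcomes and a probability vector $\tilde q_g\sim\mathrm{Dir}(N_g\bar q_g)$. Playing $i\in g$ draws an outcome $o$ from $\tilde q_g$, moves to state $f_i(o)$, and pays $R_i(o)+\tilde n_i$. The maps $f_i$ and $R_i$ are known, $|R_i|\le1$, and $\tilde n_i\sim\mathcal N(0,\tau_i^2)$ is the posterior uncertainty in the reward. All $\tilde q_g$ and $\tilde n_i$ are independent. We write $\tilde p_i$ and $\tilde r_i$ for the resulting transition vector and expected reward.

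Singleton groups give the usual Normal–Dirichlet posterior. Larger groups correlate the transitions, as when inventory levels share one demand distribution.

**Percentile Criterion.** Let $d(s,a)$ be the expected discounted number of uses of $(s,a)$ in the nominal MDP, and let $d(s)=\sum_a d(s,a)$. These occupancy measures form the polytope
$$\mathcal D=\Big\{d\ge0:\ d(s)=p_0(s)+\gamma\sum_i d_i\,\bar p_i(s)\ \text{ for all } s\Big\}.$$
The map $\pi_d(a|s)=d(s,a)/d(s)$ is a homeomorphism from $\mathcal D$ onto the set of policies. Let $\tilde\rho(d)$ be the expected discounted return of $\pi_d$ in the sampled model. For $\delta\in(0,1/2)$, the goal is to maximize
$$F(d)=\mathrm{VaR}_\delta[\tilde\rho(d)]=\sup\{y:\Pr[\tilde\rho(d)\ge y]\ge1-\delta\}.\tag{1}$$
Set $z=\Phi^{-1}(1-\delta)$. With $v^*$ the nominal optimal value function, set $\mathrm{gap}(s,a)=v^*(s)-\bar r_{s,a}-\gamma\,\bar p_{s,a}\cdot v^*$.

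**Definition 2.1 (Regularity).** An instance is *$K$-regular with sample size $N$*, where $K\ge2$ and $N\ge1$, if the following hold.

1. $A$, $H$, $1/\delta$, $1/(\frac12-\delta)$ and all group sizes are at most $K$, and all $N_g\ge N$.
2. $p_0(s)\ge 1/(KS)$ and $d(s)\le K/S$ for all $s$ and all $d\in\mathcal D$.
3. One of the following holds for all $i$:
   - **(U)** *Uncertain rewards:* $1/K\le N\tau_i^2\le K$.
   - **(D)** *Known rewards:* $\tau_i=0$, the groups are singletons, $N_i\le KN$, and $R_i(o)+\gamma v^*(f_i(o))$ has variance at least $1/K$ under $\bar q_i$.

We write $\ell=\log(KNS)$. Condition 2 bounds the mismatch between occupancy measures and the uniform distribution. When $p_0$ is uniform, it holds for every MDP with $K=HS$, so our sample requirement remains polynomial without any mixing assumption.

**Example 2.2.** Take $S$ absorbing states, uniform $p_0$, and two actions whose reward posteriors are $\mathcal N(z/(2\sqrt N),\,4/N)$ and $\mathcal N(0,\,1/N)$. At every level $\alpha\le\delta$, the VaR Bellman operator selects the second action. That policy has percentile $-Hz/\sqrt{NS}$. Always taking the first action gives $Hz/(2\sqrt N)-2Hz/\sqrt{NS}$. The policy returned by the operator therefore loses at least $Hz(\frac12-S^{-1/2})/\sqrt N$.

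## 3 Concave Framework

We first write the criterion as the root of a smooth equation. Under (U), define
$$\tilde m=\frac{\sum_i\tau_i^{-2}\tilde n_i}{\sum_i\tau_i^{-2}},\qquad \sigma=H\Big(\sum_i\tau_i^{-2}\Big)^{-1/2}.$$
Under (D), define $\tilde m=0$ and $\sigma=(NS)^{-1/2}$. Let $\tilde X(d)=\tilde\rho(d)-H\tilde m$ be the return after $\tilde m$ is subtracted from every reward. For a width $\omega>0$, let $F_\omega(d)$ be the unique solution $y$ of
$$\mathbb E\,\Phi\big((\tilde X(d)-y)/\omega\big)=1-\delta.\tag{2}$$
Under (U), $\tilde m$ is uncorrelated with every $\tilde n_i-\tilde m$. Hence $H\tilde m\sim\mathcal N(0,\sigma^2)$ is independent of $\tilde X(d)$, and $F=F_\sigma$ exactly. Under (D), $F_\omega$ is a smoothed version of $F$.

**Proposition 3.1 (Gradient).** *$F_\omega$ is continuous on $\mathcal D$ and twice continuously differentiable along its segments. Its derivative in direction $\Delta$ is $\langle\nabla F_\omega(d),\Delta\rangle$, where*
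$$\nabla F_\omega(d)_{s,a}=\frac{\mathbb E[\tilde u(s)\,\tilde h(s,a)\,\phi(\tilde W)]}{d(s)\,\mathbb E\phi(\tilde W)},\qquad \tilde W=\frac{\tilde X(d)-F_\omega(d)}{\omega}.\tag{3}$$
*Here $\tilde u$ and $\tilde h$ are the state occupancy and the advantage function of $\pi_d$ in the sampled model.*

Under (U), call $d$ *critical* if $\langle\nabla F(d),d'-d\rangle\le0$ for all $d'\in\mathcal D$. Every local maximizer is critical.

Below, $c_0,\dots,c_3$ are absolute constants. Call a pair *retained* if its gap is at most $K^{c_0}\sqrt{\ell/N}$. Let $\mathcal D_0$ be the face of $\mathcal D$ supported on retained pairs. Our sample requirement is
$$N\ge K^{c_1}\,S\,\ell^2.\tag{4}$$

**Theorem 3.2 (Concavity).** *Suppose that the instance is $K$-regular of type (U) and satisfies (4). Then:*

1. *Every critical point of $F$ lies in $\mathcal D_0$.*
2. *Along every segment $d+t\Delta$ in $\mathcal D_0$,*
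$$K^{-c_2}\sqrt{S/N}\,\|\Delta\|_2^2\ \le\ -\frac{\mathrm d^2}{\mathrm dt^2}F(d+t\Delta)\ \le\ K^{c_2}\sqrt{S/N}\,\|\Delta\|_2^2 .$$
3. *$F$ has exactly one critical point, and it maximizes the percentile criterion over all policies.*

Theorem 3.2 concerns the exact quantile at a finite sample size. It holds for every dataset whose posterior satisfies the assumptions, and it requires no separation between optimal and suboptimal actions.

The argument also applies to the soft-robust objective of [12], which uses the Conditional Value at Risk.

**Corollary 3.3 (Soft-Robust Criterion).** *For $\mu\in[1/K,1]$, Theorem 3.2 also holds, with other absolute constants, for $(1-\mu)\,\mathbb E\tilde\rho(d)+\mu\,\mathrm{CVaR}_\delta[\tilde\rho(d)]$.*

### 3.1 Frank–Wolfe Algorithm

Each iteration of the following algorithm samples from the posterior and solves one ordinary MDP.

> **Algorithm 1: Percentile Frank–Wolfe**
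>
> **Input:** width $\omega$, number of iterations $T$, number of models $M$.
>
> 1. Solve the nominal MDP and keep the retained pairs. Let $d_0$ be a nominal optimal occupancy measure.
> 2. For $k=0,\dots,T-1$:
>    - Draw $M$ fresh models from the posterior and evaluate $\pi_{d_k}$ in each.
>    - Solve the empirical version of (2), and compute the empirical version $\hat\nabla$ of (3).
>    - Find $b_k\in\arg\max_{b\in\mathcal D_0}\langle\hat\nabla,b\rangle$ by solving the nominal MDP on retained pairs with reward $\hat\nabla$.
>    - Set $d_{k+1}=d_k+\frac{2}{k+2}(b_k-d_k)$.
> 3. Return $\pi_{d_T}$.

### 3.2 Performance Guarantees

We count arithmetic operations and posterior draws at unit cost.

**Theorem 3.4 (Performance).** *Assume the conditions of Theorem 3.2, and let $\varepsilon,\zeta\in(0,1)$. There are $T$ and $M$, polynomial in $K$, $S$, $1/\varepsilon$ and $1/\zeta$, such that Algorithm 1 with $\omega=\sigma$ satisfies, with probability at least $1-\zeta$,*
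$$F(d_T)\ge\max_{\mathcal D}F-\varepsilon.$$

The accuracy $\varepsilon$ is independent of $N$. Additional computation drives the loss to zero on a fixed dataset.

The next result treats known rewards and Dirichlet transitions, as in [11].

**Theorem 3.5 (Known Rewards).** *Suppose that the instance is $K$-regular of type (D) and satisfies (4). The conclusion of Theorem 3.4 holds for every $\varepsilon\in[N^{-K},1)$, with $\omega=K^{-c_3}\varepsilon^2\sigma$.*

A regular instance stays regular when $K$ is increased. Thus any fixed power of $1/N$ is attainable at the cost of a constant factor in (4).

## 4 Hardness Below the Threshold

**Theorem 4.1 (Hardness).** *Fix $\gamma\in(0,1)$, $\delta\in(0,1/2)$, $\beta\in(0,1)$ and $c>0$. There is a constant $K=K(\gamma,\delta)$ for which the following hold on $K$-regular instances of either type with singleton groups.*

1. *When $N=\Theta(S^\beta)$, it is NP-hard to find a policy whose percentile is within $N^{-1-c}$ of the optimum.*
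2. *For every fixed integer $b\ge1$, even when $N=4S^b$, it is NP-hard to maximize $\mathbb E\tilde\rho(d)$ to within $1/(NS^2)$.*

Part 1 shows that the exponent of $S$ in (4) cannot be reduced in Theorems 3.4 and 3.5 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Part 2 shows that the risk-neutral problem has no such threshold. The error in Part 1 is essentially tight.

**Proposition 4.2 (Nominal Policy).** *On every $K$-regular instance, a nominal optimal policy is within $K^{O(1)}\big((NS)^{-1/2}+\ell/N\big)$ of the optimal percentile.*

## 5 Comparison with Ambiguity Sets

Example 2.2 shows that the VaR operator can lose order $N^{-1/2}$, however large $N$ is. A non-rectangular ambiguity set can remove the loss entirely.

**Corollary 5.1 (Optimal Ambiguity Set).** *Under the conditions of Theorem 3.2, define the convex set of reward vectors*
$$\mathcal U=\{r:\langle d,r\rangle\ge F(d)\text{ for all }d\in\mathcal D_0\}.$$
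*Then $\min_{r\in\mathcal U}\langle d,r\rangle=F(d)$ for every $d\in\mathcal D_0$. In particular,*
$$\max_{d\in\mathcal D_0}\min_{r\in\mathcal U}\langle d,r\rangle=\max_{d\in\mathcal D}F(d).$$

The left side is a robust MDP on the retained pairs, with nominal transitions and ambiguous rewards. No valid ambiguity set can certify a larger return.

## 6 Conclusion and Future Work

The positive results need a positive initial distribution, comparable coverage of all pairs, and nondegenerate uncertainty. The threshold is sharp in $S$ for fixed $K$, but we have not optimized its polynomial dependence on $K$. With known rewards, we prove concavity only for a smoothed criterion, which leaves the error $N^{-K}$. Partial coverage and continuous state spaces are not addressed.

Within these assumptions, the complexity of the percentile criterion changes at about $S$ observations per pair. Below that point, efficient algorithms cannot substantially improve on the worst-case guarantee of the nominal policy. Above it, the criterion can be optimized directly.

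## A Additional Theoretical Results

We write $x\lesssim y$ if $x\le K^cy$ for an absolute constant $c$, and we use $O_K$ and $\asymp$ in the same sense. Put
$$\lambda=\sqrt{\ell/N},\qquad \vartheta=\ell\sqrt{S/N}.$$
Then $\sigma\asymp(NS)^{-1/2}$ and $\lambda^2/\sigma\asymp\vartheta$. The constant $c_1$ is chosen last. Under (4), we may therefore assume that $\vartheta$ and $\sqrt S\lambda$ are smaller than any required fixed power of $1/K$.

**Lemma A.1 (Dirichlet Vectors).**

*(a) Let $|w_g|\le b$, $Y=\sum_g(\tilde q_g-\bar q_g)\cdot w_g$ and $V=\sum_g\bar q_g\cdot w_g^2$. Then $\operatorname{Var}Y\le V/N$, and for $x>0$,*
$$\Pr\big[|Y|>2\sqrt{Vx/N}+8bx/N\big]\le2e^{-x}.$$

*(b) For every smooth $f$,*
$$N_g\,\mathbb E[(\tilde q_g-\bar q_g)\cdot w\ f(\tilde q_g)]=\mathbb E\operatorname{Cov}_{\tilde q_g}\big(w,\nabla f(\tilde q_g)\big).$$

*Proof.* Fix a group, write $n=N_g$, and center $w$ so that $\bar q\cdot w=0$ and $|w|\le 2b$. Represent $\tilde q(o)=\Gamma_o/\Gamma$, where the $\Gamma_o\sim\mathrm{Gamma}(n\bar q(o))$ are independent. Their sum $\Gamma$ has mean $n$ and is independent of $\tilde q$.

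For $|\theta|\le N/(4b)$, Jensen's inequality and the bound $-\log(1-x)\le x+x^2$ on $[-\frac12,\frac12]$ give
$$\mathbb Ee^{\theta\tilde q\cdot w}\le\mathbb Ee^{\theta\Gamma\tilde q\cdot w/n}=\prod_o\big(1-\theta w(o)/n\big)^{-n\bar q(o)}\le e^{\theta^2\bar q\cdot w^2/n}.$$
Multiply over groups and apply Chernoff's bound with $|\theta|=\min\{\sqrt{xN/V},N/(4b)\}$. The variance bound follows from $\operatorname{Var}(\tilde q\cdot w)=\operatorname{Var}_{\bar q}(w)/(n+1)$.

For (b), start from the Gamma identity $\mathbb E[(\Gamma_o-n\bar q(o))f]=\mathbb E[\Gamma_o\partial_{\Gamma_o}f]$. Here $\Gamma_o\partial_{\Gamma_o}f=\tilde q(o)(\partial_of-\tilde q\cdot\nabla f)$. Multiply by $w(o)$, sum over $o$, and use the independence of $\Gamma$ and $\tilde q$. ∎

**Expansion of the return.** Fix $d\in\mathcal D$ and a segment $d_t=d+t\Delta$ in $\mathcal D$. Primes denote derivatives at $t=0$, taken one-sided at endpoints.

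Let $\tilde B$ and $\bar B$ be the $SA\times S$ matrices with rows $\gamma\tilde p_i$ and $\gamma\bar p_i$, and let $\tilde M=\tilde B-\bar B$. Let $\Pi$ be the $S\times SA$ matrix that averages over actions under $\pi=\pi_d$. Let $E$ copy a state vector to pairs, and set $\tilde G=(I-\Pi\tilde B)^{-1}$.

Let $\tilde v_t$ be the value of $\pi_{d_t}$ in the sampled model with rewards $\tilde r-\tilde m\mathbf 1$, and let $\tilde v=\tilde v_0$. With $\Delta(s)=\sum_a\Delta(s,a)$,
$$\pi'(a|s)=\frac{\Delta(s,a)-\pi(a|s)\Delta(s)}{d(s)},\qquad \pi''(a|s)=-\frac{2\Delta(s)}{d(s)}\pi'(a|s).\tag{5}$$
Since $\Pi'E=\Pi''E=0$, differentiating the Bellman equation gives
$$\tilde v'=\tilde G\Pi'\tilde h,\qquad \tilde v''=\tilde G\big(\Pi''\tilde h+2\Pi'\tilde B\tilde v'\big).\tag{6}$$

Let $\bar v$ and $\bar h$ be the nominal value and advantage of $\pi$. They are held fixed as $t$ varies. Put $w_i(o)=R_i(o)+\gamma\bar v(f_i(o))$, so that $|w_i|\le H$. For $i\in g$, put
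$$\xi_i=\tilde n_i+(\tilde q_g-\bar q_g)\cdot w_i=(\tilde r-\bar r+\tilde M\bar v)_i,\qquad \xi^\circ=\xi-\tilde m\mathbf 1.$$
Subtracting the two Bellman equations gives
$$\tilde v-\bar v=\tilde G\Pi\xi^\circ,\qquad \tilde h=\bar h+\xi^\circ+(\tilde B-E)(\tilde v-\bar v).\tag{7}$$
The flow constraints read $p_0^\top=d_t^\top(E-\bar B)$. Multiplying by $\tilde v_t$ and using its Bellman equation yields
$$\tilde X(d_t)=\langle d_t,\bar r\rangle+\langle d_t,\xi^\circ\rangle+Y_t,\qquad Y_t=d_t^\top\tilde M(\tilde v_t-\bar v).\tag{8}$$
Finally, $\|d\|_2\lesssim S^{-1/2}$. By Lemma A.1, the covariance $\Sigma$ of $\xi$ has operator norm $\lesssim1/N$.

**Lemma A.2 (Remainder).** *Fix any absolute constant $C$. There is an event $\mathcal E$, depending on $d$ and $\Delta$, with $\Pr[\mathcal E^c]\le(KNS)^{-CK}$ and the following properties.*

*(a) On $\mathcal E$, $\|\tilde h-\bar h\|_\infty\lesssim\lambda$ and $|Y_0|\lesssim\lambda^2$.*

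*(b) If (4) holds, the segment lies in $\mathcal D_0$, and $\|\Delta\|_2=S^{-1/2}$, then $|Y'|+|Y''|\lesssim\lambda^2$ on $\mathcal E$.*

*The bounds on $Y_0$, $Y'$ and $Y''$ also hold in $L^8$.*

*Proof.* *Concentration.* Fix a state $j$, and consider the policy that maximizes the one-step probability of reaching $j$. Its occupancy at $j$ is at least $\sum_sp_0(s)\max_a\bar B_{(s,a),j}$ and at most $K/S$. Hence every column of $\bar B$ sums to at most $K^3$.

For a vector $y$ indexed by pairs, Lemma A.1(a) applies to $(y^\top\tilde M)_j$ with $V\le K\sum_iy_i^2\bar B_{ij}$ and $b=K\|y\|_\infty$. Apply it for $y\in\{d,\Delta,\mathbf 1\}$ and to the Dirichlet part of each $\xi_i$, taking $x$ to be a large multiple of $K\ell$. Together with Gaussian tail bounds, this gives an event $\mathcal E$ on which, for $\lambda\le1$,
$$\|\xi^\circ\|_\infty\lesssim\lambda,\quad \|d^\top\tilde M\|_\infty\lesssim\frac\lambda S,\quad \|\mathbf 1^\top\tilde B\|_\infty\lesssim1,\quad \|\Delta^\top\tilde M\|_2\lesssim(\lambda+\sqrt S\lambda^2)\|\Delta\|_2.\tag{9}$$
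For $\lambda>1$, we still have $\|\xi^\circ\|_\infty\lesssim\lambda$ and $\|d^\top\tilde M\|_1\lesssim\lambda$, because the Dirichlet terms are bounded by $2H$. The rows of $\tilde G$ sum to $H$, so (7) and (8) prove (a).

*Operator norms.* Under (4), the second bound in (9) gives $d^\top\tilde M\le p_0^\top/2$. Let $u=(d(s))_s$. Then
$$u^\top(I-\Pi\tilde B)=p_0^\top-d^\top\tilde M\ge\frac{\mathbf 1^\top}{2KS}.$$
Multiplying by $\tilde G\ge0$ shows that the columns of $\tilde G$ sum to at most $2K^2$. Thus $\tilde G$ and $\tilde B$ have operator norms $\lesssim1$ on $\ell_1$ and $\ell_\infty$, and hence on $\ell_2$.

*Derivatives.* We have
$$\bar h+\mathrm{gap}=(E-\bar B)(v^*-\bar v).\tag{10}$$
For $d\in\mathcal D_0$, we also have $0\le v^*-\bar v\le HK^{c_0}\lambda$. By (10) and (a), $|\tilde h|\lesssim\lambda$ on retained pairs. These pairs support $\Pi'$ and $\Pi''$.

Let $b(s)=\sum_a|\Delta(s,a)|/d(s)$, so that $\|b\|_2\lesssim\sqrt S$. By (5), row $s$ of $\Pi'$ has $\ell_1$ norm at most $2b(s)$, and row $s$ of $\Pi''$ has $\ell_1$ norm at most $4b(s)^2$. Now (6) gives
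$$\|\tilde v'\|_2\lesssim\sqrt S\lambda,\qquad \|\tilde v''\|_1\lesssim\lambda\|b\|_2^2+\|b\|_2\|\tilde B\tilde v'\|_2\lesssim S\lambda.$$
Consequently, by (9),
$$|Y'|\le\|\Delta^\top\tilde M\|_2\|\tilde v-\bar v\|_2+\|d^\top\tilde M\|_2\|\tilde v'\|_2\lesssim\lambda^2,$$
$$|Y''|\le2\|\Delta^\top\tilde M\|_2\|\tilde v'\|_2+\|d^\top\tilde M\|_\infty\|\tilde v''\|_1\lesssim\lambda^2.$$

Outside $\mathcal E$, equations (5)–(8) bound $|Y_0|$, $|Y'|$ and $|Y''|$ by $(KS)^{O(1)}(1+\|\tilde n\|_\infty)$. Taking $C$ large and applying Cauchy–Schwarz proves the $L^8$ bounds. ∎

Define $U_t=(\langle d_t,\xi^\circ\rangle+Y_t)/\sigma$ and $U=U_0$. Let $L=\langle d,\xi^\circ\rangle/\sigma$ and $L'=\langle\Delta,\xi^\circ\rangle/\sigma$. Let $(Z,Z')$ be a centered Gaussian vector with the same covariance as $(L,L')$.

**Lemma A.3 (Gaussian Comparison).** *Assume (4), and assume either $\Delta=0$ or the conditions of Lemma A.2(b). If the first and second partial derivatives of $\psi(x,x')$ are bounded by $\Theta(1+|x'|)^2$, then*
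$$|\mathbb E\psi(U,U')-\mathbb E\psi(Z,Z')|\lesssim\Theta\vartheta.$$

*Proof.* Write $(L,L')=G_0+D$, where $G_0$ is Gaussian and independent of
$$D=\sum_g(\tilde q_g-\bar q_g)\cdot\mathbf w_g,\qquad \mathbf w_g=\sigma^{-1}\sum_{i\in g}(d_i,\Delta_i)\,w_i.$$
We have $\sum_g\|\mathbf w_g\|_\infty^2\lesssim N$. By Lemma A.1(a), $L$ and $L'$ have $L^8$ norms $\lesssim1$. Lemma A.2, the mean value theorem and Cauchy–Schwarz let us replace $(U,U')$ by $(L,L')$ at cost $O_K(\Theta\vartheta)$.

Let $\mathsf C=\sum_g\operatorname{Cov}_{\tilde q_g}(\mathbf w_g)/N_g$. Lemma A.1(b) gives $\mathbb E[Df(D)]=\mathbb E[\mathsf C\nabla f(D)]$. In particular, $\mathbb E\mathsf C=\operatorname{Cov}D$. Each entry of $\operatorname{Cov}_{\tilde q_g}(\mathbf w_g)$ differs from its value at $\bar q_g$ by at most $3\|\mathbf w_g\|_\infty^2/\sqrt N$ in $L^2$. Hence $\|\mathsf C-\mathbb E\mathsf C\|_{L^2}\lesssim N^{-1/2}$.

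Take an independent $G_1\sim\mathcal N(0,\mathbb E\mathsf C)$, and set $J_r=G_0+\sqrt rD+\sqrt{1-r}\,G_1$. Integrating by parts in $D$ and in $G_1$ gives
$$\frac{\mathrm d}{\mathrm dr}\mathbb E\psi(J_r)=\tfrac12\,\mathbb E\operatorname{tr}\big[(\mathsf C-\mathbb E\mathsf C)\nabla^2\psi(J_r)\big]=O_K(\Theta N^{-1/2}).$$
Integrating over $r\in(0,1)$ completes the proof. ∎

## B Proofs

### B.1 Proof of Proposition 3.1

The left side of (2) is continuous in $d$ and has a strictly negative derivative in $y$. Along a segment, (5) and (6) bound the first two derivatives of $\tilde X$ by a constant times $1+\|\tilde n\|_\infty$. Dominated convergence and the implicit function theorem give the stated regularity and
$$F_\omega'=\mathbb E[\tilde X'\phi(\tilde W)]/\mathbb E\phi(\tilde W).$$
Since $\Pi\tilde h=0$, equations (5) and (6) give
$$\tilde X'=p_0^\top\tilde v'=\sum_{s,a}\tilde u(s)\tilde h(s,a)\Delta(s,a)/d(s).\qquad∎$$

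### B.2 Proof of Theorem 3.2

Let $Q(t)=(F(d_t)-\langle d_t,\bar r\rangle)/\sigma$. By (2) and (8), $\mathbb E\Phi(U_t-Q(t))=1-\delta$. Differentiating twice at $t=0$ gives
$$Q'=\frac{\mathbb E[U'\phi(U-Q)]}{\mathbb E\phi(U-Q)},\qquad Q''=\frac{\mathbb E[U''\phi(U-Q)]+\mathbb E[(U'-Q')^2\phi'(U-Q)]}{\mathbb E\phi(U-Q)}.\tag{11}$$
The same formulas hold for the Gaussian model $Z+tZ'$, whose second derivative is zero. Write $\|x\|_\Sigma^2=x^\top\Sigma x$. The two terms in $\langle d_t,\xi\rangle=\langle d_t,\xi^\circ\rangle+H\tilde m$ are independent, so the root in the Gaussian model is
$$Q_G(t)=-z\|d_t\|_\Sigma/\sigma.$$

*Step 1: the density at the quantile.* Let $d\in\mathcal D$ be arbitrary and put $\nu=\|d\|_\Sigma/\sigma$, so that $1\le\nu\lesssim1$. Lemma A.3 with $\Delta=0$ gives $|\Phi(-Q/\nu)-\Phi(z)|\lesssim\vartheta$. The function $\Phi^{-1}$ is $O(1/\delta)$-Lipschitz on $[\delta/2,1-\delta/2]$. Using Lemma A.3 once more,
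$$Q=Q_G+O_K(\vartheta),\qquad \mathbb E\phi(U-Q)=\phi(z)/\nu+O_K(\vartheta)\gtrsim1.\tag{12}$$

*Step 2: critical points.* Define
$$\hat h(s,a)=\frac{\mathbb E[\tilde u(s)\tilde h(s,a)\phi(\tilde W)]}{\mathbb E[\tilde u(s)\phi(\tilde W)]}.$$
The denominator is $\gtrsim1/S$, by (12) and $\tilde u(s)\ge p_0(s)$. Apply Lemma A.2(a) on $\mathcal E$ and Cauchy–Schwarz on its complement. This gives a number $\eta\asymp\lambda$, independent of $d$, that bounds $\|\hat h-\bar h\|_\infty$. Choose it so that it also bounds $\|\tilde h-\bar h\|_\infty$ on $\mathcal E$. Fix $c_0$ so that $K^{c_0}\lambda\ge5H\eta$.

Suppose that $d$ is critical. At each state, $\nabla F(d)$ is a positive multiple of $\hat h$, and $\Pi\hat h=0$. Testing criticality against the policy that differs from $\pi$ only by playing $a$ at $s$ gives $\hat h(s,a)\le0$. Since $\Pi\hat h=0$, equality holds on the support of $\pi$.

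Thus $\bar h\le\eta$ everywhere, which implies $0\le v^*-\bar v\le H\eta$. Also $\bar h\ge-\eta$ on the support of $\pi$. By (10), every pair in that support has gap at most $(H+1)\eta$. This proves Part 1.

*Step 3: curvature.* Take a segment in $\mathcal D_0$, and scale it so that $\|\Delta\|_2=S^{-1/2}$. Apply Lemma A.3 to $x'^k\phi(x-Q)$ and $x'^k\phi'(x-Q)$ for $k\le2$. The Gaussian expectations are $O_K(1)$, and they are $O_K(1)$-Lipschitz in $Q$. Lemma A.2 gives $\mathbb E|U''|\lesssim\vartheta$. Therefore (11) and (12) imply
$$Q'=Q_G'+O_K(\vartheta),\qquad Q''=Q_G''+O_K(\vartheta).$$
Differentiating the norm gives
$$-Q_G''=\frac{z}{\sigma\|d\|_\Sigma}\min_{\kappa\in\mathbb R}\|\Delta-\kappa d\|_\Sigma^2.$$
The entries of $\Delta$ sum to $0$ and those of $d$ sum to $H$. Hence $|\kappa|H\le\sqrt{SA}\,\|\Delta-\kappa d\|_2$ for every $\kappa$, and so
$$\|\Delta\|_2\le\|\Delta-\kappa d\|_2+|\kappa|\|d\|_2\lesssim\|\Delta-\kappa d\|_2.$$
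Under (U), all eigenvalues of $\Sigma$ are $\asymp1/N$. Since $z\asymp1$, we obtain $-Q_G''\asymp1$. For large $c_1$, it follows that $-Q''\asymp1$. Therefore
$$-F''=-\sigma Q''\asymp(NS)^{-1/2}=\sqrt{S/N}\,\|\Delta\|_2^2,$$
which is Part 2.

A global maximizer exists by continuity, and it is critical. By Parts 1 and 2, every critical point is the unique maximizer of $F$ on $\mathcal D_0$. This proves Part 3. ∎

### B.3 Proof of Corollary 3.3

Let $k(x)=x\Phi(x)+\phi(x)$, so that $k'=\Phi$. Then $\mathrm{CVaR}_\delta[\tilde\rho(d_t)]=\langle d_t,\bar r\rangle+\sigma C(t)$, where $C(t)=Q(t)-\mathbb E\,k(Q(t)-U_t)/\delta$. Differentiating and using (11),
$$\delta C'=\mathbb E[U'\Phi(Q-U)],\qquad \delta C''=\mathbb E[U''\Phi(Q-U)]-\mathbb E[(U'-Q')^2\phi(U-Q)].$$
In the Gaussian model, $C(t)=-\phi(z)\|d_t\|_\Sigma/(\delta\sigma)$. The comparison in Step 3 gives $-C''\asymp1$. The mean return has second derivative $\mathbb EY''=O_K(\sigma\vartheta)$, so the mixture is strongly concave on $\mathcal D_0$.

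Its gradient has the form (3), with $\phi(\tilde W)$ replaced by $1-\mu+\mu\Phi(-\tilde W)/\delta$. This weight is positive, at most $K$, and has mean one. Step 2 therefore applies. ∎

### B.4 Proof of Theorem 3.4

By Theorem 3.2, it suffices to optimize over $\mathcal D_0$. This face has squared diameter $\lesssim1/S$. Hence $-F''\le C$ along its segments parametrized by $[0,1]$, for some $C\lesssim1$.

Suppose that every gradient estimate has sup-norm error at most $\varepsilon/(4H)$. Occupancy measures have $\ell_1$ norm $H$, so each linear subproblem is solved to within $\varepsilon/2$. With $a_k=2/(k+2)$, the suboptimality $e_k$ satisfies
$$e_{k+1}\le(1-a_k)e_k+a_k\varepsilon/2+Ca_k^2/2.$$
Induction gives $e_k\le\varepsilon/2+2C/(k+2)$ for $k\ge1$. Thus $T=\lceil4C/\varepsilon\rceil$ suffices.

It remains to bound $M$. Let $f=\inf_{d\in\mathcal D_0}\mathbb E\phi(\tilde W)$. As a function of $y/\omega$, the left side of (2) has slope at most $-f$ at its root, and its second derivative is at most $1$ in absolute value. By the Dvoretzky–Kiefer–Wolfowitz inequality, its empirical version is uniformly within $\alpha$ of it, except with probability $2e^{-2M\alpha^2}$. For $\alpha\le f^2/4$, the empirical root is then within $2\alpha\omega/f$ of the true root.

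The variables $\tilde u(s)\tilde h(s,a)/d(s)$ have second moments at most $(KS)^{O(1)}$. Chebyshev's inequality controls the empirical averages in (3) at the true root. Since $\phi$ is Lipschitz, Markov's inequality controls the effect of using the empirical root. A union bound over coordinates and iterations shows that $M=\mathrm{poly}(K,S,1/f,1/\varepsilon,1/\zeta)$ suffices. Finally, $f\gtrsim1$ by (12). ∎

### B.5 Proof of Theorem 3.5

Put $\varsigma=\omega/\sigma=K^{-c_3}\varepsilon^2\ge N^{-3K}$ and $\phi_\varsigma(x)=\phi(x/\varsigma)/\varsigma$. We first prove the estimates of B.2 for this narrow kernel. Fix a segment in $\mathcal D_0$ with $\|\Delta\|_2=S^{-1/2}$, or a point of $\mathcal D_0$ with $\Delta=0$.

Since $\|v^*-\bar v\|_\infty\lesssim\lambda$, condition (D) gives $\operatorname{Var}_{\bar q_i}(w_i)\gtrsim1$. Hence all eigenvalues of $\Sigma$ are $\asymp1/N$. Applying Lemma A.1(a) to $w_i$ and $w_i^2$, we may also assume that $\operatorname{Var}_{\tilde q_i}(w_i)\gtrsim1$ for all $i$ on $\mathcal E$.

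*Step 1: Fourier decay.* Define a derivation and a random variable by
$$\partial f=\sigma\sum_i\operatorname{Cov}_{\tilde q_i}(w_i,\nabla_{q_i}f),\qquad \Lambda=\sigma\sum_iN_i\xi_i.$$
Lemma A.1 gives $\mathbb E[\partial f]=\mathbb E[\Lambda f]$ and $\|\Lambda\|_{L^8}\lesssim1$.

We have $\partial\tilde q_i(o)=\sigma\tilde q_i(o)(w_i(o)-\tilde q_i\cdot w_i)$. For $1\le j\le4$, it follows that $|\partial^j\tilde B|\lesssim\sigma\tilde B$ entrywise and $\|\partial^j\xi\|_\infty\lesssim\sigma\lesssim\lambda$. Consequently $|\partial^jL|$, $|\partial^jL'|$ and $|\partial^j\Lambda|$ are all $\lesssim1$.

On $\mathcal E$, we also have
$$\|\partial^j(d^\top\tilde M)\|_\infty\lesssim\sigma/S,\qquad \|\partial^j(\Delta^\top\tilde M)\|_2\lesssim\sigma\|\Delta\|_2.$$
The identity $\partial\tilde G=\tilde G\Pi(\partial\tilde B)\tilde G$ bounds the operator norms of $\partial^j\tilde G$, and (7) gives $\|\partial^j\tilde h\|_\infty\lesssim\lambda$. Thus the derivatives of each factor in the proof of Lemma A.2 obey the bound used there for the factor itself. By the product rule, $\partial^jY_0$, $\partial^jY'$ and $\partial^jY''$ are $O_K(\lambda^2)$ on $\mathcal E$ and in $L^8$. In particular, on $\mathcal E$,
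$$\partial U=\sum_id_i\operatorname{Var}_{\tilde q_i}(w_i)+O_K(\vartheta)\ge\kappa\qquad\text{for some deterministic }\kappa\gtrsim1.$$

Let $V\in\{1,U',U'^2,U''\}$. Let $\chi$ be a smooth cutoff that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For any $g$ supported where $\partial U\ge\kappa/2$, integration by parts gives
$$\mathbb E[ge^{\mathrm ixU}]=\frac1{\mathrm ix}\,\mathbb E\Big[\Big(\frac{\Lambda g}{\partial U}-\partial\frac g{\partial U}\Big)e^{\mathrm ixU}\Big].$$
Apply this three times, starting from $g=V\chi(\partial U/\kappa)$. Each resulting term is a function of $\partial U$ bounded by $O_K(1)$, times at most five factors with $L^8$ norms $\lesssim1$. The omitted part $V-g$ vanishes on $\mathcal E$. Therefore
$$|\mathbb E[Ve^{\mathrm ixU}]|\lesssim|x|^{-3}+N^{-10K}.\tag{13}$$

*Step 2: concavity of $F_\omega$.* Let $V_G\in\{1,Z',Z'^2,0\}$ correspond to $V$. Since $\operatorname{Var}Z\asymp1$, the bound (13) also holds for $\mathbb E[V_Ge^{\mathrm ixZ}]$. By Lemmas A.2 and A.3, the two Fourier transforms differ by $O_K(\vartheta(1+x^2))$.

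Apply Fourier inversion, splitting the integral at $|x|=\vartheta^{-1/5}$. For $j\in\{0,1\}$, uniformly in $y$,
$$\big|\mathbb E[V\phi_\varsigma^{(j)}(U-y)]-\mathbb E[V_G\phi_\varsigma^{(j)}(Z-y)]\big|\lesssim\vartheta^{1/5}+N^{-10K}\varsigma^{-2}\lesssim\vartheta^{1/5}.\tag{14}$$
Applying Lemma A.3 to indicators smoothed at scale $\vartheta^{1/5}$ shows that the distribution functions of $U$ and $Z$ also differ by $O_K(\vartheta^{1/5})$. Convolution preserves this bound.

Steps 1 and 3 of B.2 now apply on $\mathcal D_0$, with $\phi_\varsigma$ in place of $\phi$, $\vartheta^{1/5}$ in place of $\vartheta$, and
$$Q_G(t)=-z\big(\|d_t\|_\Sigma^2/\sigma^2+\varsigma^2\big)^{1/2}.$$
This function still satisfies $-Q_G''\asymp1$. Hence $F_\omega$ has the curvature bounds of Theorem 3.2 on $\mathcal D_0$. The argument of B.4 applies with $f\gtrsim\varsigma$, so Algorithm 1 maximizes $F_\omega$ on $\mathcal D_0$ to within $\varepsilon/2$ in polynomial time.

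*Step 3: removing the smoothing.* By (14), the smoothed return has density $\gtrsim1/\sigma$ on an interval of radius $\gtrsim\sigma$ around $F_\omega(d)$. The smoothing noise exceeds $\omega\sqrt{2\log(2/\varsigma)}$ in absolute value with probability at most $\varsigma$. Therefore, for large $c_3$, every $d\in\mathcal D_0$ and every $\delta'\in[\delta,\delta+\varsigma]$ satisfy
$$|\mathrm{VaR}_{\delta'}[\tilde\rho(d)]-F_\omega(d)|\le O_K(\sqrt\varsigma)\le\varepsilon/4.\tag{15}$$

*Step 4: policies outside $\mathcal D_0$.* Let $\eta\asymp\lambda$ bound $\|\tilde h-\bar h\|_\infty$ as in Lemma A.2(a), with $K^{c_0}\lambda\ge5H\eta$. Start from any policy $\pi_0=\pi_d$. Obtain $\pi_{k+1}$ from $\pi_k$ as follows. At each state, take every action whose nominal advantage under $\pi_k$ is more than $2\eta$ below the maximum, and move its probability to a maximizing action.

On the event $\mathcal E$ for $\pi_k$, this is also a policy improvement in the sampled model. In the nominal model,
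$$\|v^*-\bar v_{k+1}\|_\infty\le\gamma\|v^*-\bar v_k\|_\infty+2\eta.$$
After $k=\lceil H\log(2/\eta)\rceil$ steps, this distance is at most $3H\eta$. Then $\pi_{k+1}$ uses only pairs with gap at most $5H\eta$, so its occupancy $d^\circ$ lies in $\mathcal D_0$.

The sequence of policies is deterministic. A union bound gives $\tilde\rho(d^\circ)\ge\tilde\rho(d)$ with probability at least $1-\varsigma$. By (15),
$$F(d)\le\mathrm{VaR}_{\delta+\varsigma}[\tilde\rho(d^\circ)]\le\max_{\mathcal D_0}F_\omega+\varepsilon/4\le F_\omega(d_T)+3\varepsilon/4\le F(d_T)+\varepsilon.\qquad∎$$

### B.6 Proof of Theorem 4.1

*The graph.* Exact cover by 3-sets is NP-complete even when each element lies in at most three sets [4, problem SP2]. We may assume that each element lies in some set. Create a vertex for each element. For each set and each element $x$ in it, add new vertices $x_1,x_2,x_3$ and the arcs
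$$x\to x_1\to x_2\to x,\qquad x_2\to x_3\to x_1.$$
Join the three vertices with subscript 3 belonging to that set by a directed triangle, called its central triangle.

The resulting graph has $n$ vertices, in- and out-degrees at most three, and no cycle of length below three. Its only directed triangles are the seven built for each set. In any partition into directed triangles, a gadget covers all three of its elements if its central triangle is used, and none of them otherwise. Thus such a partition exists if and only if an exact cover exists.

*The MDP.* Take $J$ disjoint copies of the graph, and give each vertex its own absorbing companion state. Then $S=2nJ$. Let $p_0$ be uniform.

Each vertex has three actions that list its out-neighbors, with repetition if necessary. An action pays $1$. It reaches its neighbor with a $\mathrm{Beta}(N/4,3N/4)$ probability and otherwise moves to the companion. Each of the three actions at a companion pays $\pm1$ according to a $\mathrm{Beta}(N/2,N/2)$ probability. All these probabilities are independent. Set $\tau_i^2=1/N$ for type (U), and $\tau_i=0$ for type (D).

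Under any policy, the nominal transition probabilities into a vertex sum to at most $3/4$. Its occupancy is therefore at most $4/S$, and that of its companion is at most $4H/S$. The variances in condition (D) are at least $3\gamma^2/16$. Hence the instance is $K(\gamma,\delta)$-regular.

*The mean return.* Companions contribute zero in expectation. Start at a vertex, and condition on the walk that the policy would follow if it never moved to a companion. Given survival so far, a pair already used $j$ times is survived with probability
$$\varpi(j)=\frac{N/4+j}{N+j},$$
which increases with $j$. At step $k=0,1,\dots$ we have $j\le\lfloor k/3\rfloor$. The mean value of every vertex is thus at most
$$V^*=\sum_{t\ge0}\gamma^t\prod_{k<t}\varpi(\lfloor k/3\rfloor).$$
Following a triangle partition attains $V^*$ at every vertex and has mean return $V^*/2$.

For an arbitrary policy, let $\mathsf s(v)$ be the neighbor selected by a most likely action at $v$. If $\mathsf s^3$ is the identity on some copy, then $\mathsf s$ gives a triangle partition. Otherwise, each copy contains a vertex from which the walk fails to return at step 3 with probability at least $1/27$. On that event, the $t=4$ term loses
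$$\gamma^44^{-3}\big(\varpi(1)-\varpi(0)\big)=\frac{3\gamma^4}{256(N+1)}.$$
The mean return is then at most $V^*/2-\mathsf g$, where
$$\mathsf g=\frac{\gamma^4}{4608\,n(N+1)}.$$
For Part 2, take $J=1$ and $N=4S^b$. Then $1/(NS^2)<\mathsf g$ for large $n$.

*The percentile.* By (7), the return of one copy differs from its nominal value by at most $H$ times the largest $|\xi_i|$ among its $6n$ pairs. Its variance is therefore at most $12nH^4/N$. For a fixed policy, the copies are independent. Chebyshev's inequality gives
$$|F(d)-\mathbb E\tilde\rho(d)|\le\sqrt{\frac{12nH^4}{\delta NJ}}\qquad\text{for all }d.$$
Choose $N=4n^a$ and $J=\lceil N^{1/\beta}/n\rceil$, where the fixed integer $a$ is large enough that $J\ge Nn^4$ and $N^{-c}\le n^{-2}$. The instance has polynomial size, and $N=\Theta(S^\beta)$. Both the last bound and $N^{-1-c}$ are $o(\mathsf g)$.

If an exact cover exists and $n$ is large, every $N^{-1-c}$-optimal policy therefore has mean return above $V^*/2-\mathsf g$. Its map $\mathsf s$ yields a triangle partition in some copy, which can be found and checked in polynomial time. ∎

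### B.7 Proof of Proposition 4.2

By (8), $\tilde\rho(d)-\langle d,\bar r\rangle=\langle d,\xi\rangle+Y_0$. By Lemma A.2(a), this variable has $L^2$ norm $\lesssim(NS)^{-1/2}+\ell/N$. Markov's inequality gives the same bound on $|F(d)-\langle d,\bar r\rangle|$, uniformly in $d$. Apply it to a nominal optimal policy and to any competing policy. ∎

### B.8 Proof of Corollary 5.1

By the definition of $\mathcal U$, every $r\in\mathcal U$ satisfies $\langle d,r\rangle\ge F(d)$. Given $d\in\mathcal D_0$, take $r=\nabla F(d)+(F(d)/H)\mathbf 1$. Since $\Pi\tilde h=0$, we have $\langle\nabla F(d),d\rangle=0$. For all $d'\in\mathcal D_0$, concavity gives
$$\langle d',r\rangle=F(d)+\langle\nabla F(d),d'-d\rangle\ge F(d'),$$
with equality at $d'=d$. Thus $r\in\mathcal U$ attains the minimum. The last claim follows from Theorem 3.2. ∎
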